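\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\pa}{\mathit{pa}}
\newcommand{\fa}{\mathit{fa}}
\newcommand{\An}{\mathit{An}}
\newcommand{\sch}{\mathit{sch}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Complete Criterion for Estimate Collapsibility of Causal Effects
in Completed Partial DAGs via Causal Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines exactly when the maximum likelihood estimate of an
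interventional distribution is unchanged on passing to an induced subgraph.
For multinomial and Gaussian models, for arbitrary sets of treatments and
outcomes, and for both DAGs and completed partially directed acyclic graphs
(CPDAGs), this happens if and only if the subgraph contains one explicit set,
the causal hull. If a vertex of the hull is omitted, no function of the
remaining data reproduces the estimate. The hull is found in linear time,
without enumerating equivalent DAGs. The criterion replaces a sufficient
condition proposed by Deng, Sun, Li and Liu for one non-adjacent pair, which we
show can fail. Finally, we determine the smallest set that preserves the
estimated total effects in Gaussian models.
\end{abstract}

\noindent\textbf{Keywords:} Completed partial DAGs; Joint interventions;
Estimate collapsibility; Causal hull

\section{Introduction}

Estimating the effect of an intervention from observational data usually
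requires a model for many variables besides the treatments and outcomes. In a
causal Bayesian network (CBN), the model is given by a directed acyclic graph
(DAG), and the effect is obtained from the truncated factorization
\citep{pearl}. A DAG learned from observations is in general known only up to
Markov equivalence. One then works with a completed partially directed acyclic
graph (CPDAG) and reports all the effects that its DAGs allow.

For a single treatment, \citet{ida} computed these effects by the IDA algorithm,
and \citet{nandy} extended the method to joint interventions. \citet{perkovic}
gave a formula for every effect that the graph identifies, and \citet{gp}
derived its Gaussian maximum likelihood estimate (MLE). Several authors have
reduced the number of variables involved. \citet{liu} pruned the parent sets
used by IDA, and \citet{henckel} characterized optimal adjustment sets. For one
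treatment in a known DAG, \citet{gpr} found all variables that can be dropped
without loss of asymptotic efficiency. Their reduced graph may have new edges,
and its estimate need not equal the original one in a finite sample.

Exact equality of estimates is the subject of collapsibility. It was studied for
contingency tables by \citet{asmussen} and \citet{madigan}, and for DAGs by
\citet{kim}, \citet{xie} and \citet{deng25}. \citet{heng} treated the weaker
property of model collapsibility. Recently, \citet{deng26} brought this approach
to causal effects. Their Theorem~3 states that, for a non-adjacent treatment and
outcome with a non-empty back-door set in the subgraph, the estimated
interventional distribution is preserved on the strong d-convex hull of the
pair. Their Theorem~5 transfers the property to CPDAGs. They compute the hull in
time $O(k^2|V|^4)$, where $k\le |V|$, and leave adjacent pairs open.

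However, the strong d-convex hull is built to preserve an observational
distribution. It can contain arbitrarily many variables that the causal estimate
does not use, and it can omit a confounder (Examples~\ref{ex:counter}
and~\ref{ex:dag}). Which sets, then, preserve the causal estimate? We answer
this question completely. The contributions are the following.

(i) For any DAG and any disjoint sets of treatments and outcomes, a set is
collapsible if and only if it contains the \emph{causal hull}
(Theorems~\ref{th:dag} and~\ref{th:form}). No assumption on adjacency or on
adjustment sets is made. Necessity holds against every way of processing the
retained data, including fitting a graph with new edges.

(ii) For any CPDAG, we describe the unique minimal collapsible set by chordless
paths (Theorem~\ref{th:cpdag}) and compute it in time $O(|V|+|E|)$
(Proposition~\ref{pr:alg}).

(iii) For Gaussian total effects, which are the quantities reported by IDA, we
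determine the unique minimal set as well (Theorems~\ref{th:total}
and~\ref{th:totalcpdag}). It can be much smaller than the causal hull.

The idea of discarding a variable that is irrelevant in some equivalent DAG is
not new. It underlies the removable vertices of \citet{kim} and \citet{xie} and
the redundant variables of \citet{gpr}. What we add is the proof that nothing
else can be discarded, and the description of what is needed over a whole
equivalence class.

Section~\ref{sec2} fixes notation. Section~\ref{sec3} treats DAGs,
Section~\ref{sec4} treats CPDAGs, and Section~\ref{sec5} treats total effects.
Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

This section collects the graphical and statistical facts that we use. Standard
terminology follows \citet{lauritzen} and \citet{pearl}.

\subsection{Causal Graphs}

Let $G=(V,E)$ be a DAG. We write $\pa_G(v)$ for the parents of $v$,
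$\fa_G(v)=\pa_G(v)\cup\{v\}$, $G_R$ for the subgraph induced by $R$, and $G-R$
for $G_{V\setminus R}$. We abbreviate $R\cup\{v\}$ and $R\setminus\{v\}$ to
$R+v$ and $R-v$. Throughout, $X$ and $Y$ are disjoint sets of treatments and
outcomes. The set $\An^X_G(T)$ consists of $T$ and its ancestors in the graph
obtained from $G$ by deleting all edges into $X$.

An orientation of an undirected graph is \emph{perfect} if it is acyclic and has
no v-structure. A chordless path has no collider in a perfect orientation. A
vertex is \emph{simplicial} if its neighbors are pairwise adjacent. We use three
published results.
\begin{itemize}
\item[(G1)] Two DAGs are Markov equivalent if and only if they have the same
skeleton and v-structures \citep{verma}. Reversing a \emph{covered} edge
$u\to v$, that is, one with $\pa(v)=\fa(u)$, gives an equivalent DAG
\citep{chickering}.
\item[(G2)] A CPDAG $\cG$ has no partially directed cycle. Its chain components
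are chordal, and all vertices of a component have the same parents in $\cG$. The
class $[\cG]$ consists of the DAGs obtained by choosing a perfect orientation of
each component \citep{andersson}.
\item[(G3)] In a chordal graph, every vertex that is not simplicial lies on a
chordless path between two simplicial vertices \citep{farber}.
\end{itemize}

For an undirected graph $U$, let $I_U(A,B)$ be the set of vertices on chordless
paths with one end in $A$ and the other in $B$. A single vertex counts as a
path. Call $C$ \emph{convex} if $I_U(C,C)=C$. The next lemma is a standard
consequence of (G3).

\begin{lemma}\label{le:chordal}
Let $U$ be chordal and let $A$ be a set of vertices. Delete simplicial vertices
outside $A$, one at a time, for as long as possible, and let $C$ be the
remaining set. Then (i) $C=I_U(A,A)$ and $C$ is convex, and (ii) every perfect
orientation of $U_C$ extends to a perfect orientation of $U$ in which no edge
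enters $C$ from outside.
\end{lemma}
\begin{proof}
A chordless path with both ends in $C$ loses no vertex, because the first one to
be deleted would have two non-adjacent neighbors. Hence
$I_U(A,A)\subseteq I_U(C,C)\subseteq C$. All simplicial vertices of $U_C$ lie in
$A$, so (G3) gives $C\subseteq I_U(A,A)$. For (ii), restore the deleted vertices
in reverse order, each as a sink.
\end{proof}

In particular, any clique, in any order, can be put first in a perfect
orientation. We also note that, in a chordal graph, the neighbors of a vertex
$x$ on a chordless path avoiding $x$ are consecutive, since a gap would give a
chordless cycle of length at least four.

\subsection{Causal Bayesian Networks and Collapsibility}

As in \citet{deng26}, the model is multinomial or Gaussian, and distributions
are positive. In the multinomial case, each variable has a fixed finite number
of states, at least two. The data enter through the saturated MLE $p$, which we
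call a \emph{fit}. A fit is an arbitrary positive probability table, or an
arbitrary Gaussian distribution with mean $m$ and positive definite covariance
$S$. We write $z_R$ for the variables in $R$, $p_R$ for their marginal
distribution, and $p(B\mid Q)$ for the conditional distribution of $z_B$ given
$z_Q$. Gaussian conditional distributions are always the continuous versions.

The MLE under $G$ is $\hat P_G=\prod_v p(v\mid\pa_G(v))$. It is the same for
Markov equivalent DAGs. The MLE of $P(z_Y\mid do(z_X))$ is
\[
\Psi_G(p)=\int\prod_{v\notin X}p(v\mid\pa_G(v))\,dz_{V\setminus(X\cup Y)},
\]
regarded as a function of $(z_X,z_Y)$. In the multinomial case the integral is a
sum.

\begin{definition}\label{de:coll}
Let $X\cup Y\subseteq R\subseteq V$. A DAG $G$ is \emph{causal estimate
collapsible} onto $R$ if $\Psi_G(p)=\Psi_{G_R}(p_R)$ for every fit $p$. A CPDAG
$\cG$ is causal estimate collapsible onto $R$ if every $G\in[\cG]$ is.
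\end{definition}

Adjusting $\hat P_{G_R}$ for any back-door set of $G_R$ yields
$\Psi_{G_R}(p_R)$. Thus Definition~\ref{de:coll} agrees with Definition~9 of
\citet{deng26} in their setting of one non-adjacent pair with a non-empty
back-door set in $G_R$. By their Lemma~1, the strong d-convex hull $\sch(T)$ is
the smallest superset of $T$ that is ancestral in some DAG equivalent to $G$.

\begin{example}\label{ex:counter}
Let $G$ have vertices $b,a,x,d,y$, where $b$ has no parent and
\[
\pa(a)=\{b\},\quad \pa(x)=\{a,b\},\quad \pa(d)=\{a,b,x\},\quad \pa(y)=\{b,d\}.
\]
The treatment $x$ and outcome $y$ are non-adjacent, $R=\sch(\{x,y\})=V-a$, and
$\{b\}$ is a non-empty back-door set in $G_R$. Let $p$ be the Gaussian
distribution with all edge coefficients and error variances equal to $1$. The
effect of $x$ on $y$ is $1$, but adjustment for $b$ gives
\[
1+\frac{\Cov(z_a,z_x\mid z_b)}{\Var(z_x\mid z_b)}=\frac32 .
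\]
So Theorem~3 of \citet{deng26} does not hold as stated. Moreover, making $a$ a
sink gives an equivalent DAG that is collapsible onto $R$. Hence collapsibility
can vary within an equivalence class, contrary to their Theorem~5.
\end{example}

\section{Identify the Causal Hulls}\label{sec3}

In this section, the DAG is known. We first characterize the collapsible sets
and then construct the smallest one.

\subsection{Properties of Causal Hulls}

\begin{definition}
Write $G'\sim_X G$ if $G'$ is Markov equivalent to $G$ and
$\pa_{G'}(x)=\pa_G(x)$ for all $x\in X$. The \emph{causal hull} of $(X,Y)$ in
$G$ is
\[
H_G=\bigcap_{G'\sim_X G}\An^X_{G'}(X\cup Y).
\]
\end{definition}

The relation $\sim_X$ is interventional Markov equivalence for single-vertex
interventions on $X$ \citep{tian,hauser}. Call $B\subseteq V\setminus X$ a
\emph{block over $Q$} if its vertices are pairwise adjacent and
$\pa(b)\setminus B=Q$ for all $b\in B$. By (G1), two operations preserve
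$\sim_X$.
\begin{itemize}
\item[(O1)] Reorder the vertices of a block and orient its edges accordingly.
Indeed, consecutive vertices of a block are joined by a covered edge.
\item[(O2)] Remove a sink $t$, replace $G-t$ by a DAG related to it by
$\sim_{X-t}$, and restore $t$ with its former parents.
\end{itemize}

Let $\nu_v$ be the uniform distribution of $z_v$ in the multinomial case and the
standard normal distribution in the Gaussian case. Define the distribution
\[
F_G=F_G(p)=\prod_{x\in X}\nu_x\prod_{v\notin X}p(v\mid\pa_G(v))
=\hat P_G\prod_{x\in X}\frac{\nu_x}{p(x\mid\pa_G(x))}.
\]
The second expression shows that $F_{G'}=F_G$ whenever $G'\sim_XG$. The marginal
of $F_G$ on $X\cup Y$ is $\Psi_G\prod_{x\in X}\nu_x$. We say that a function of
$p$ is \emph{free of $u$} if it depends on $p$ only through $p_{V-u}$.

Our proofs remove one sink at a time, after varying its conditional
distribution. A \emph{kernel} $K(z_t\mid s)$ is any positive conditional table
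in the multinomial case, and any distribution $N(\beta^{\top}s,1)$ in the
Gaussian case. Let $t\notin X$ be a sink, let $p'$ be a fit on $V-t$, and let
$K$ be a kernel whose input is a subvector of $z_{\pa(t)}$. Then $p'K$ is a fit,
and
\begin{equation}\label{eq:sink}
F_G(p'K)=F'K,\qquad\text{where }F'=F_{G-t}(p').
\end{equation}

\begin{lemma}\label{le:kernel}
(i) Let $\rho$ be a finite signed measure on pairs $(w,s)$. If the measure
$\int_sK(dz_t\mid s)\rho(dw,ds)$ on pairs $(w,z_t)$ is zero for every kernel
$K$, then $\rho=0$.

(ii) Let $\mu,\mu'$ be two multinomial or two Gaussian distributions of a vector
$s$, where $\mu'$ is positive and $\mu$ may be degenerate. Fix a coordinate
$s_1$. If, for every kernel $K$, the conditional distribution of $s_1$ given
$z_t$ is the same under $\mu K$ and $\mu'K$, then $\mu=\mu'$.
\end{lemma}
\begin{proof}
In the multinomial case, fix a value of $z_t$. The functions
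$\ell(s)=K(z_t\mid s)$ fill an open subset of the space of all functions of $s$,
which proves (i). For (ii), let $g$ be a positive non-constant function of
$s_1$. Writing $\mu(f)$ for the expectation of $f$, we have the polynomial
identity $\mu(g\ell)\mu'(\ell)=\mu'(g\ell)\mu(\ell)$ in $\ell$. The linear form
$\mu'(\ell)$ divides the right side and is not proportional to $\mu'(g\ell)$. It
is therefore proportional to $\mu(\ell)$, so $\mu=\mu'$.

In the Gaussian case, the Fourier transform of the measure in (i) at $(\xi,1)$
is $e^{-1/2}\hat\rho(\xi,\beta)$, which proves (i). For (ii), let $\mu$ and
$\mu'$ have means $\eta,\eta'$ and covariances $\Omega,\Omega'$. Under $\mu K$,
\[
E(s_1\mid z_t)=\eta_1+\frac{(\Omega\beta)_1}{1+\beta^{\top}\Omega\beta}
\,(z_t-\beta^{\top}\eta).
\]
Compare this with the same formula for $\mu'$. To first order in $\beta$, the
slopes give $(\Omega\beta)_1=(\Omega'\beta)_1$. This linear form is non-zero, as
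$\Omega'_{11}>0$. Equality of the slopes now gives $\Omega=\Omega'$. The
intercepts give $\eta_1=\eta'_1$ at $\beta=0$, and then $\eta=\eta'$.
\end{proof}

The next lemma shows that a fitted conditional distribution can always equal the
empirical one only for a graphical reason.

\begin{lemma}\label{le:cond}
Let $B\neq\emptyset$ and $W$ be disjoint subsets of $V$, and let $Q\subseteq W$.
Suppose that
\begin{equation}\label{eq:cond}
F_G(B\mid W)=p(B\mid Q)\qquad\text{for every fit }p.
\end{equation}
Then there is $G'\sim_XG$ in which $B$ is a block over $Q$ and
$B\cap\An^X_{G'}(W)=\emptyset$.
\end{lemma}
\begin{proof}
We use induction on $|V|$. Let $t$ be a sink of $G$. We consider three cases.

\emph{Case i: $t\notin B\cup Q$, and $t\in X$ or $t\notin W$.} If $t\in X$, then
$z_t$ is independent of the other variables under $F_G$. In either event,
\eqref{eq:cond} holds in $G-t$ for $(B,Q,W-t)$. Apply induction and (O2).

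\emph{Case ii: $t\in W\setminus(Q\cup X)$.} Put $W'=(W-t)\cup\pa(t)$ and fix a
fit $p'$ on $V-t$. For a bounded function $g(z_B)$, let
$\bar g(z_Q)=E_{p'}(g\mid z_Q)$. Let $\rho$ be the image of the signed measure
$(g-\bar g)F'$ under the map to $(z_{W-t},z_{\pa(t)})$. By \eqref{eq:sink} and
\eqref{eq:cond}, applied to all fits $p'K$, this measure satisfies the
hypothesis of Lemma~\ref{le:kernel}(i). Hence
\[
E_{F'}(g\mid z_{W'})=\bar g(z_Q).
\]
If some $b\in B$ belonged to $W'$, every bounded function of $z_b$ would almost
surely be a function of $z_Q$, contrary to the positivity of $F'$. So
$B\cap W'=\emptyset$, and \eqref{eq:cond} holds in $G-t$ for $(B,Q,W')$. Apply
induction and (O2), noting that $\An^X_{G'}(W)=\An^X_{G'}(W')+t$.

\emph{Case iii: $t\in B\cup Q$.} We first claim that
\begin{equation}\label{eq:fam}
t\notin X\quad\text{and}\quad B\cup Q\subseteq\fa(t).
\end{equation}
The distribution $F_G$ depends only on $p_{V-t}$ and, if $t\notin X$, on
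$p_{\fa(t)}$. Suppose that \eqref{eq:fam} fails. We change $p(B\mid Q)$ without
changing $F_G$, which contradicts \eqref{eq:cond}.

In the multinomial case, add $\varepsilon\prod_{v\in B\cup Q}g_v(z_v)$ to the
uniform table, where each $g_v\neq0$ sums to zero. This changes $p_{B\cup Q}$,
but no marginal that omits a vertex of $B\cup Q$. In the Gaussian case, perturb
$m_t$ if $t\in X$, and otherwise perturb $S_{tw}$ for one
$w\in(B\cup Q)\setminus\fa(t)$. If this leaves $p_Q$ fixed, it changes
$p(B\mid Q)$. If not, then $t\in Q$, and we start from a fit in which $z_t$ has
a non-zero coefficient in the regression of some $z_b$, $b\in B$, on $z_Q$. The
old regression does not solve the perturbed normal equations, so again
$p(B\mid Q)$ changes. This proves \eqref{eq:fam}.

Now put $B'=\pa(t)\setminus Q$, $Q'=Q-t$ and $W'=W-t$. By \eqref{eq:fam},
$\pa(t)=B'\cup Q'$ and $B-t\subseteq B'$. If $B'=\emptyset$, then $B=\{t\}$ and
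$G'=G$ works. This includes the case $|V|=1$.

Otherwise, fix $p'$ and a value of $z_{W'}$. Let $\mu$ be the conditional
distribution of $z_{B'}$ given $z_{W'}$ under $F'$, which is degenerate in any
coordinate of $B'\cap W'$. Let $\mu'=p'(B'\mid Q')$. Apply \eqref{eq:cond} to
$p'K$, where $K$ is any kernel with input $z_{B'}$. If $t\in B$, then $z_t$ has
the same distribution under $\mu K$ and $\mu'K$. If $t\in Q$, then $z_B$ has the
same conditional distribution given $z_t$ under both. Parts (i) and (ii) of
Lemma~\ref{le:kernel}, respectively, give $\mu=\mu'$. Since $\mu'$ is positive,
$B'\cap W'=\emptyset$, and \eqref{eq:cond} holds in $G-t$ for $(B',Q',W')$.

By induction and (O2), we may assume that $B'$ is a block over $Q'$ and is
disjoint from $\An^X_G(W')$. The same then holds for $B'+t$. Reorder this block
by (O1), which leaves $\An^X_G(W')$ unchanged. If $t\in B$, put $B$ first. If
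$t\in Q$, put $t$ first and $B$ next. In both cases $B$ becomes a block over
$Q$. In the first case $W=W'$. In the second, the new parent set of $t$ is
$Q'\subseteq W'$, so $\An^X_{G'}(W)=\An^X_{G'}(W')+t$. Either way,
$\An^X_{G'}(W)$ avoids $B$.
\end{proof}

\begin{lemma}\label{le:free}
Let $T\subseteq V$ and $u\notin T\cup X$. The marginal $(F_G)_T$ is free of $u$
if and only if $u\notin\An^X_{G'}(T)$ for some $G'\sim_XG$.
\end{lemma}
\begin{proof}
The marginal of $F_{G'}=F_G$ on $\An^X_{G'}(T)$ is the product of the factors of
the vertices in that set. These factors involve no other variable, which proves
sufficiency.

For necessity, we use induction on $|V|$. Let $t$ be a sink. If $t=u$, take
$G'=G$. If $t\neq u$, and $t\in X$ or $t\notin T$, then $(F_{G-t})_{T-t}$ is
free of $u$, and we apply induction and (O2). So let $t\in T\setminus X$, and
put $Q=\pa(t)-u$ and $W=(T-t)\cup Q$.

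\emph{Case i: $u\notin\pa(t)$.} Take two fits on $V-t$ with the same marginal on
$V-t-u$, and extend both by the same kernel with input $z_Q$. The extensions
give the same $(F_G)_T$. By \eqref{eq:sink} and Lemma~\ref{le:kernel}(i), the
two fits give the same distribution of $(z_{T-t},z_Q)$ under $F_{G-t}$. Thus
$(F_{G-t})_W$ is free of $u$. Apply induction and (O2).

\emph{Case ii: $u\in\pa(t)$.} We show that, for every fit $p'$ on $V-t$,
\begin{equation}\label{eq:u}
F'(u\mid W)=p'(u\mid Q).
\end{equation}

In the multinomial case, take $p=p'\nu_t+\varepsilon f(z_t)g(z_u)h(z_Q)$, where
$f\neq0$ and $g$ sum to zero and $h$ is the indicator of one value of $z_Q$.
Neither $p_{V-u}$ nor $p_{V-t}$ depends on $\varepsilon$. For a constant $c>0$,
\[
p(z_t\mid z_u,z_Q)=\nu_t(z_t)+\varepsilon c\,
\frac{f(z_t)g(z_u)h(z_Q)}{p'(z_u,z_Q)}.
\]
The coefficient of $\varepsilon$ in $(F_G)_T$ must vanish. Hence, for every
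$z_W$ and every $g$ summing to zero,
\[
\sum_{z_u}g(z_u)\frac{F'(z_u,z_W)}{p'(z_u,z_Q)}=0 .
\]
So the ratio does not depend on $z_u$, which is \eqref{eq:u}.

In the Gaussian case, let $r=z_u-E_{p'}(z_u\mid z_Q)$ and
$\sigma^2=\Var_{p'}(r)$. Extend $p'$ by the kernel $N(\beta^{\top}z_Q,1)$, and
then add $\varepsilon\sigma^2$ to $S_{tu}$, with $\varepsilon$ small. Again
$p_{V-u}$ and $p_{V-t}$ do not depend on $\varepsilon$, and
\[
p(t\mid Q+u)=N(\beta^{\top}z_Q+\varepsilon r,\;1-\varepsilon^2\sigma^2).
\]
Under $F_G$, the mean of $z_t$ and its covariances with $z_{T-t}$ must be
constant in $\varepsilon$. Thus $E_{F'}(r)=0$ and $\Cov_{F'}(r,z_{T-t})=0$. The
variance of $z_t$ is
\[
1+\Var_{F'}(\beta^{\top}z_Q)+2\varepsilon\beta^{\top}\Cov_{F'}(z_Q,r)
+\varepsilon^2\{\Var_{F'}(r)-\sigma^2\},
\]
and it too is constant in $\varepsilon$, for every $\beta$. So, under $F'$, the
variable $r$ has distribution $N(0,\sigma^2)$ and is independent of $z_W$. This
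is \eqref{eq:u}.

By Lemma~\ref{le:cond} in $G-t$ and (O2), we may now assume that $\pa(u)=Q$ and
$u\notin\An^X_G(W)$. Then $\{u,t\}$ is a block over $Q$. Reversing $u\to t$
gives $G'\sim_XG$ with $\An^X_{G'}(T)=\An^X_G(W)+t$, and this set avoids $u$.
\end{proof}

\begin{theorem}\label{th:dag}
Let $G$ be a DAG and $X\cup Y\subseteq R\subseteq V$. In both the multinomial
and the Gaussian model, the following statements are equivalent:
(i) $G$ is causal estimate collapsible onto $R$;
(ii) $\Psi_G(p)$ is a function of $p_R$;
(iii) $H_G\subseteq R$.
If they fail, the fits with $\Psi_G(p)=\Psi_{G_R}(p_R)$ lie in a proper
algebraic subset of the set of all fits.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:free} with $T=X\cup Y$, the estimate $\Psi_G$ is free of a
vertex $u\notin X\cup Y$ exactly when $u\notin H_G$. Hence (ii) implies (iii),
and clearly (i) implies (ii).

Assume (iii). For $u\notin R$, replacing $p$ by $p_{V-u}\nu_u$ does not change
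$\Psi_G$. Doing so for each such $u$ in turn gives $\Psi_G(p)=\Psi_G(q)$, where
$q=p_R\prod_{u\notin R}\nu_u$. Now $q(v\mid\pa(v))$ equals
$p(v\mid\pa(v)\cap R)$ for $v\in R$, and equals $\nu_v$ otherwise. Thus
$\Psi_G(q)=\Psi_{G_R}(p_R)$, which is (i).

Finally, the cell probabilities of both estimates, or their intercepts, slopes
and covariances, are rational functions of the parameters of $p$. If (i) fails,
one of the differences is a non-zero rational function.
\end{proof}

In particular, suppose that $R$ misses a vertex of $H_G$. Then the two estimates
differ with probability one for a non-degenerate Gaussian sample of size greater
than $|V|$. They also differ for some table of positive counts, because rational
tables are dense.

\subsection{Construction of Causal Hulls}

We next show that one DAG attains the intersection defining $H_G$. We use the
familiar device of auxiliary intervention vertices \citep{pearl,tian}. Let $G^+$
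be obtained by giving each $x\in X$ two new parents with no other neighbors.
These two form a v-structure at $x$, and an old neighbor of $x$ forms a
v-structure with them exactly when it is a parent of $x$. By (G1), the DAGs
equivalent to $G^+$ are therefore the graphs $(G')^+$ with $G'\sim_XG$.

Let $\cE(G,X)$ be the restriction to $V$ of the CPDAG of $G^+$. This is the
interventional essential graph of \citet{hauser}. It satisfies (G2), with the
$\sim_X$-class of $G$ in place of $[\cG]$, and no undirected edge meets $X$.

\begin{definition}\label{de:anchor}
Let $\mathcal K$ be a CPDAG or a graph $\cE(G,X)$. Its \emph{anchor set} $A$
consists of $Y$ and all vertices with a directed path to $Y$ in $\mathcal K-X$.
Let $U$ be the graph on $V\setminus X$ formed by the undirected edges of
$\mathcal K-X$. Let $N$ be the set of vertices outside $X$ that are joined to
$X$ by an undirected edge.
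\end{definition}

\begin{theorem}\label{th:form}
Let $A$ and $U$ be taken in $\cE(G,X)$. Then $H_G=X\cup I_U(A,A)$, and
$H_G=\An^X_{G'}(X\cup Y)$ for some $G'\sim_XG$.
\end{theorem}
\begin{proof}
Put $C=I_U(A,A)$. In any $G'\sim_XG$, a chordless path of $U$ has no collider,
so each of its vertices has a directed subpath to one of its ends. Hence
$X\cup C\subseteq H_G$.

By Lemma~\ref{le:chordal}, choose $G'\sim_XG$ in which no edge of $U$ enters $C$
from outside. Let $w\to c$ be an edge of $G'$ with $c\in C$ and $w\notin X$. If
this edge belongs to $U$, then $w\in C$. Otherwise, $w$ is a parent in
$\cE(G,X)$ of the whole chain component of $c$. That component meets $A$, so
$w\in A\subseteq C$. Hence $H_G\subseteq\An^X_{G'}(X\cup Y)\subseteq X\cup C$.
\end{proof}

\begin{remark}
For $X=\emptyset$, Theorem~\ref{th:form} gives $H_G=\sch(Y)$. Theorem~1 of
\citet{deng26} says that this is the smallest superset of $Y$ whose entire joint
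MLE is preserved. Theorem~\ref{th:dag} strengthens that statement: all of
$\sch(Y)$ is needed even to recover the MLE of the marginal on $Y$ alone.
\end{remark}

\begin{example}\label{ex:dag}
In Example~\ref{ex:counter}, the only undirected edge of $\cE(G,\{x\})$ is
$a-b$. Thus $A=\{a,b,d,y\}$ and $H_G=V$, which is larger than $\sch(\{x,y\})$.
In the other direction, take $x\to d\to y$ and give $x$ any number $k\ge2$ of
parents with no other neighbors. Then $\sch(\{x,y\})$ has $k+3$ vertices, while
$H_G=\{x,d,y\}$.
\end{example}

\section{Estimate Collapsibility for CPDAGs}\label{sec4}

By Theorem~\ref{th:dag}, a CPDAG requires the union of the hulls of its DAGs, of
which there may be exponentially many. We show that this union can be read from
the CPDAG. From now on, $A$, $U$ and $N$ are taken in $\cG$.

\subsection{Causal Hulls of CPDAGs}

\begin{definition}
The \emph{causal hull} of $(X,Y)$ in a CPDAG $\cG$ is
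\[
H_{\cG}=X\cup I_U(A,A\cup N).
\]
\end{definition}

\begin{lemma}\label{le:anchor}
Let $G\in[\cG]$ and $D=\An^X_G(Y)\setminus X$. Every edge of $G$ from
$D\setminus A$ to $D$ belongs to $U$. Every vertex of $D$ has a directed path in
$G$ to $A$ that uses only edges of $U$.
\end{lemma}
\begin{proof}
We argue in reverse topological order. A vertex $v\in D\setminus A$ is not in
$Y$, so it has a child in $D$. Let $w$ be any such child. By induction, $w$ has
a path of the stated kind to some $a\in A$. If $v\to w$ were directed in $\cG$,
then (G2) would give $v\to a$ in $\cG$, and so $v\in A$. Hence the edge belongs
to $U$, and it extends the path.
\end{proof}

\begin{lemma}\label{le:union}
$H_{\cG}=\bigcup_{G\in[\cG]}H_G$.
\end{lemma}
\begin{proof}
Let $(v_0,\dots,v_k)$ be a chordless path of $U$ with $v_0\in A\cup N$ and
$v_k\in A$, and fix $i$. The path has no collider in any member of $[\cG]$. If
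$v_0\in A$ or $i=k$, it follows that $v_i\in H_G$ for every $G$. Otherwise, let
$x\in X$ be an undirected neighbor of $v_0$. The neighbors of $x$ on the path
are $v_0,\dots,v_j$ for some $j$.

If $i\ge j$, choose $G\in[\cG]$ with $x\to v_j$. Every $G'\sim_XG$ has this
edge, so the chordless path $(x,v_j,\dots,v_k)$ is directed in $G'$. If $i<j$,
choose $G$ in which the clique $v_i,x,v_{i+1}$ comes first in its component, in
this order. Every $G'\sim_XG$ has $v_i\to x\to v_{i+1}$, and hence
$v_i\to v_{i+1}$. So $(v_i,\dots,v_k)$ is directed in $G'$. In both cases
$v_i\in H_G$.

Conversely, fix $G\in[\cG]$ and put $D=H_G\setminus X$. By
Theorem~\ref{th:form}, we may assume that $D=\An^X_G(Y)\setminus X$. We prove
$D\subseteq I_U(A,A\cup N)$ in two steps.

\emph{Step 1: every simplicial vertex of $U_D$ lies in $A\cup N$.} Suppose that
$s\notin A\cup N$ is simplicial in $U_D$. Let $c$ be its first child in $D$ in a
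topological order. By Lemma~\ref{le:anchor}, $s$ and $c$ lie in the same chain
component, so they have the same parents outside it.

Let $w$ be a parent of $s$ inside the component. Since $s\notin N$, we have
$w\notin X$, and hence $w\in D$. As $s$ is simplicial, $w$ is adjacent to $c$,
and acyclicity gives $w\to c$. Now let $w\neq s$ be a parent of $c$ inside the
component. The orientation is perfect, so $w$ is adjacent to $s$. Again
$w\notin X$ and $w\in D$, and the choice of $c$ gives $w\to s$.

Thus $s\to c$ is covered. Its reversal gives $G'\sim_XG$ in which all parents of
vertices of $D$ still lie in $X\cup D$. So
$\An^X_{G'}(Y)\setminus X\subseteq D$, and equality holds by the definition of
$H_G$. In $G'$, the vertex $s$ has one child fewer in $D$. Repeating the
argument, we reach such a DAG in which $s$ has no child in $D$. This is
impossible, since $s\in D\setminus Y$.

\emph{Step 2: every $u\in D$ lies in $I_U(A,A\cup N)$.} If $u\in A\cup N$, take
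a shortest path of $U$ from $u$ to $A$, which exists by Lemma~\ref{le:anchor}.
Otherwise, by Step~1 and (G3), $u$ is an internal vertex of a chordless path
$(v_0,\dots,v_k)$ of $U_D$ with both ends in $A\cup N$. The path has no
collider, so its last vertex in a topological order of $G$ is an end, say $v_k$.
By Lemma~\ref{le:anchor}, there is a path
$v_k=w_0\to w_1\to\dots\to w_l\in A$ using edges of $U$.

Suppose that $v_i$ is adjacent to $w_j$, where $i<k$ and $j\ge1$. Then
$v_i\to w_j\leftarrow w_{j-1}$, so $v_i$ is adjacent to $w_{j-1}$. Continuing,
we find that $v_i$ is adjacent to $v_k$, and hence $i=k-1$. Now follow
$(v_0,\dots,v_{k-1})$ by a shortest path from $v_{k-1}$ to $w_l$ within
$\{v_{k-1},w_0,\dots,w_l\}$. The result is a chordless path from $A\cup N$ to
$A$ that contains $u$.
\end{proof}

\begin{theorem}\label{th:cpdag}
Let $\cG$ be a CPDAG and $X\cup Y\subseteq R\subseteq V$. In both the
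multinomial and the Gaussian model, the following statements are equivalent:
(i) $\cG$ is causal estimate collapsible onto $R$;
(ii) the set of possible estimates $\{\Psi_G(p):G\in[\cG]\}$ is a function of
$p_R$;
(iii) $H_{\cG}\subseteq R$.
In particular, $H_{\cG}$ is the unique minimal collapsible set.
\end{theorem}
\begin{proof}
Theorem~\ref{th:dag} and Lemma~\ref{le:union} show that (i) and (iii) are
equivalent, and clearly (i) implies (ii). Assume (ii). The fits with a given
marginal $p_R$ form a convex set of tables or of pairs $(m,S)$. On this set,
each $\Psi_G$ is continuous and takes finitely many values, so it is constant.
Theorem~\ref{th:dag} now gives (i).
\end{proof}

For one treatment, the DAGs can also be enumerated within the subgraph.

\begin{corollary}
Let $X=\{x\}$ and $R=H_{\cG}$. The perfect orientations of the undirected part
of $\cG_R$ yield exactly the DAGs $G_R$ with $G\in[\cG]$. Fitting them to $p_R$
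therefore returns exactly the possible estimates for $\cG$.
\end{corollary}
\begin{proof}
Restrictions of perfect orientations are perfect. By Lemma~\ref{le:chordal}, it
remains to show that $R$ is convex in the undirected part of $\cG$. Let $N'$
consist of the vertices of $N$ in components of $U$ that meet $A$. Then
$N'\subseteq R$. A chordless path of $U$ between two neighbors of $x$ consists
of neighbors of $x$. Hence $R-x=I_U(A\cup N',A\cup N')$, which is convex in $U$.
Finally, deleting $x$ from a chordless undirected path with ends in $R$ leaves
at most two chordless paths of $U$, each with both ends in $R-x$.
\end{proof}

\begin{example}
Let $\cG$ be the path $x_1-a-c-b-x_2$ together with a vertex $y$ joined to $a$,
$c$ and $b$ by undirected edges. For $X=\{x_1,x_2\}$ and $Y=\{y\}$, we have
$A=\{y\}$, $N=\{a,b\}$ and $H_{\cG}=V-c$. Thus no possible estimate uses $c$,
although $c\in\sch(X\cup Y)$.

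For several treatments, the admissible orientations must still be read from
$\cG$. On the path $y_1-x_1-c-x_2-y_2$, with outcomes $y_1$ and $y_2$, the hull
is again $V-c$. But no member of the class has both $y_1\to x_1$ and
$y_2\to x_2$.
\end{example}

\subsection{An Algorithm for Identifying Causal Hulls}

Algorithm~\ref{al:hull} finds the chordless paths to all vertices of $N$ at
once, by treating an auxiliary root as a treatment.

\begin{algorithm}[ht]
\caption{Identifying the Causal Hull}\label{al:hull}
\begin{algorithmic}[1]
\Require A CPDAG $\cG$ and disjoint sets $X,Y$.
\Ensure The causal hull $H_{\cG}$.
\State Compute $A$, $U$ and $N$. Remove from $U$ and $N$ all components of $U$
that miss $A$.
\State Compute $C=I_U(A,A)$ by deleting simplicial vertices outside $A$.
\State Form $U^r$ by adding to $U$ a vertex $r$ adjacent to all of $C$.
\State Find a perfect orientation $O$ of $U^r$ with $r$ first, and compute
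$\cE(O,\{r\})$.
\State Let $M$ consist of $N$ and all vertices with a directed path to $N$ in
$\cE(O,\{r\})$.
\State \Return $X\cup C\cup(M-r)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pr:alg}
Algorithm~\ref{al:hull} returns $H_{\cG}$ in time $O(|V|+|E|)$. The hull $H_G$
of a DAG can be computed within the same bound.
\end{proposition}
\begin{proof}
The graph $U^r$ arises from the chordal graph $U_C$ by adding a universal vertex
and then restoring simplicial vertices. So it is chordal, and it is connected.
The $\sim_{\{r\}}$-class of $O$ consists of the perfect orientations in which
$r$ has no parent.

Fix $n\in N$. A chordless path from $r$ to $n$ is directed towards $n$ in all
these orientations. By Lemma~\ref{le:chordal}, applied to $\{r,n\}$, one of them
gives $n$ no ancestor outside $I_{U^r}(\{r\},\{n\})$. Hence
$M=I_{U^r}(\{r\},N)$.

Consider a chordless path of $U$ from $n$ to $A$, and let $c$ be its first
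vertex in $C$. The part after $c$ lies in $C$ by convexity. The part up to $c$,
followed by $r$, is chordless in $U^r$. So the output contains $H_{\cG}$.
Conversely, removing $r$ from a chordless path from $n$ to $r$ leaves a
chordless path of $U$ from $n$ to $C$. Its ends lie in the convex set
$I_U(A+n,A+n)=I_U(A,A+n)$, so the whole path lies in $H_{\cG}$.

Lines 1, 3 and 5 take linear time. \citet{tarjan} give linear-time procedures
for two further tasks. Maximum cardinality search orients a chordal graph
perfectly from a prescribed first vertex, and its order yields the maximal
cliques. Selective reduction of an acyclic hypergraph repeatedly deletes
unmarked vertices that lie in one hyperedge only, and hyperedges contained in
others. A vertex is simplicial exactly when it lies in one maximal clique.
Reducing the clique hypergraph with $A$ marked therefore performs line~2, as in
\citet{madigan}.

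It remains to compute the CPDAG of a DAG. Let $\kappa(v)$ be the parent set of
$v$ in the CPDAG, and let $w$ be the last parent of $v$ in a topological order.
The algorithm of \citet[Theorem~10]{chickering} sets $\kappa(v)=\kappa(w)$ if
$\kappa(w)\subseteq\pa(v)\subseteq\fa(w)$, and $\kappa(v)=\pa(v)$ otherwise. To
test the first inclusion, mark $\pa(v)$ and scan $\kappa(w)$ up to the first
unmarked vertex. To test the second, mark $\fa(w)$ once for all $v$ with last
parent $w$. The total cost is linear. This handles line~4 and, with
Theorem~\ref{th:form}, the claim about DAGs.
\end{proof}

\section{Estimate Collapsibility of Total Effects}\label{sec5}

In Gaussian models, one often needs only the slopes of the interventional mean.
We now determine which variables their MLE requires. Let $\tau_v$ be the row
vector of estimated total effects of $X$ on $v$, and let $\tau_P$ be the matrix
with rows $\tau_v$, $v\in P$. For $x\in X$, the row $\tau_x$ is the
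corresponding unit vector. For $v\notin X$,
\[
\tau_v=S_{v,\pa(v)}\,\lambda^{\pa(v)},\qquad\text{where }
\lambda^P=S_{PP}^{-1}\tau_P.
\]
This is the recursive least squares estimate studied by \citet{gp}. When
comparing matrices $\lambda^P$ for different sets $P$, we pad them with zero
rows, and $\lambda^\emptyset=0$. We write $\tau^G$ when the DAG must be
specified.

\begin{definition}\label{de:J}
Define $J(v)\subseteq\pa(v)$ for $v\notin X$ along a topological order. Suppose
that $v$ has a last parent $w\notin X$, that $J(w)\subseteq\pa(v)$, and that
every $w'\in\pa(v)\setminus J(w)$ satisfies $w'\notin X$ and $J(w')=J(w)$. Then
put $J(v)=J(w)$. In all other cases, put $J(v)=\pa(v)$. The \emph{total-effect
hull} $L_G$ is the smallest set that contains $X\cup Y$ and contains $J(v)$ for
each of its members $v\notin X$.
\end{definition}

\begin{lemma}\label{le:J}
The set $J(v)$ indexes the rows of $\lambda^{\pa(v)}$ that do not vanish
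identically in $S$. Moreover, $\lambda^{\pa(v)}=\lambda^{J(v)}$.
\end{lemma}
\begin{proof}
Let $J^*(v)$ index the rows that do not vanish identically. We show that $J^*$
obeys the recursion of Definition~\ref{de:J}. For $C\subseteq P$, the equation
$S_{PP}\lambda^P=\tau_P$ shows that $\lambda^P$ vanishes outside $C$ if and only
if
\begin{equation}\label{eq:supp}
\tau_w=S_{wC}\lambda^C\qquad\text{for all }w\in P\setminus C,
\end{equation}
and that $\lambda^P=\lambda^C$ in this case. In particular,
$\lambda^{\pa(v)}=\lambda^{J^*(v)}$. If the condition in Definition~\ref{de:J}
holds for $J^*$, then \eqref{eq:supp} holds with $P=\pa(v)$ and $C=J^*(w)$. So
$\lambda^{\pa(v)}=\lambda^{\pa(w)}$ and $J^*(v)=J^*(w)$.

Conversely, suppose that $C=J^*(v)\neq\pa(v)$, and take any
$w\in\pa(v)\setminus C$. Then $\tau_w=S_{wC}S_{CC}^{-1}\tau_C$. Suppose that the
last vertex $q$ of $C$ comes after $w$. None of $\tau_w$, $S_{wC}$ and $\tau_C$
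involves $S_{qq}$. Differentiation in $S_{qq}$ therefore gives
$(S_{wC}S_{CC}^{-1})_q\,\lambda^C_q=0$. This is impossible, because both factors
are non-zero rational functions.

So all of $C$ precedes $w$, and $\lambda^C$ involves no entry of row $w$ of $S$.
Thus $\tau_w=S_{wC}\lambda^C$ is linear and homogeneous in that row, which
forces $w\notin X$. Comparing coefficients gives $\lambda^{\pa(w)}=\lambda^C$,
and so $J^*(w)=C$. Since $C$ precedes every such $w$, the last parent of $v$ is
one of them. Hence the condition in Definition~\ref{de:J} holds.
\end{proof}

\begin{theorem}\label{th:total}
Let $G$ be a DAG and $X\cup Y\subseteq R\subseteq V$. The following statements
are equivalent:
(i) $\tau^G_Y(S)=\tau^{G_R}_Y(S_{RR})$ for all positive definite $S$;
(ii) $\tau^G_Y(S)$ is a function of $S_{RR}$;
(iii) $L_G\subseteq R$.
The set $L_G$ can be computed in time $O(|V|+|E|)$.
\end{theorem}
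\begin{proof}
By Lemma~\ref{le:J}, $\tau_v=S_{v,J(v)}S_{J(v)J(v)}^{-1}\tau_{J(v)}$, so (iii)
implies (ii). Making the variables outside $R$ independent, as in
Theorem~\ref{th:dag}, shows that (ii) implies (i). Clearly (i) implies (ii).

Assume (ii) and let $u\notin R$. Suppose that $v\notin X+u$ and that $\tau_v$ is
free of $u$. For $w\neq v$, the derivative of $\tau_v$ in $S_{vw}$ is row $w$ of
$\lambda^{J(v)}$. Taking $w=u$ shows that $u\notin J(v)$. Taking $w\in J(v)$
shows that $\lambda^{J(v)}$ is free of $u$, and hence so is
$\tau_{J(v)}=S_{J(v)J(v)}\lambda^{J(v)}$. Starting from $Y$ and iterating, we
never reach $u$. This proves (iii).

Each $J(v)$ is the parent set of some vertex. Give equal parent sets equal
labels by radix sorting, and store $J(v)$ by its label. The test at $v$ then
costs $O(1+|\pa(v)|)$, and a graph search from $Y$ finds $L_G$.
\end{proof}

For a CPDAG, the unique minimal set is accordingly
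$L_{\cG}=\bigcup_{G\in[\cG]}L_G$. By Theorem~\ref{th:total}, $L_G$ depends only
on the $\sim_X$-class of $G$. In the setting of IDA, very few classes are
needed.

\begin{theorem}\label{th:totalcpdag}
Let $X=\{x\}$ and let $\Pi$ be the parent set of $x$ in $\cG$. Choose
$G_0\in[\cG]$ with $\pa(x)=\Pi$ and, for each $n\in N$, choose $G_n\in[\cG]$
with $\pa(x)=\Pi+n$. Then
\[
L_{\cG}=L_{G_0}\cup\bigcup_{n\in N}L_{G_n}.
\]
Hence $L_{\cG}$ can be computed in time $O((1+|N|)(|V|+|E|))$.
\end{theorem}
\begin{proof}
Let $L^*$ be the right side. Take $G\in[\cG]$, write $\pa_G(x)=\Pi\cup B$ with
$B\subseteq N$, and suppose that $u\in L_G\setminus L^*$. Then $u\notin Y+x$.

\emph{Case i: $u\notin\Pi\cup B$.} Let $\Gamma$ be the conditional covariance
given $z_\Pi$ under the MLE, which is common to the class. The clique $B+x$ can
be put first in its component, so $\Gamma_{B+x,B+x}$ is a sample partial
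covariance given $\Pi$ and is free of $u$. Let $y\in Y$. By adjustment for the
parents of $x$, the effect $\tau^G_y$ is the $x$-entry of
$\Gamma_{y,B+x}\Gamma_{B+x,B+x}^{-1}$. Both are zero if $y\in\pa_G(x)$. In
particular,
\[
\tau^{G_0}_y=\frac{\Gamma_{yx}}{\Gamma_{xx}},\qquad
\tau^{G_n}_y=\frac{\Gamma_{yx}\Gamma_{nn}-\Gamma_{yn}\Gamma_{nx}}
{\Gamma_{xx}\Gamma_{nn}-\Gamma_{nx}^2}\quad(n\in B).
\]
The left sides are free of $u$, and $\Gamma_{nx}$ is not identically zero.
Solving these equations shows that $\Gamma_{y,B+x}$ is free of $u$. So
$\tau^G_Y$ is free of $u$, contrary to Theorem~\ref{th:total}.

For the other cases, we record three consequences of Definition~\ref{de:J},
valid in any DAG. First, $x\in J(v)$ whenever $x\to v$. Second, by induction,
$J(v)\neq\emptyset$ exactly when $v$ is a descendant of $x$. Third, for an edge
$w\to v$ avoiding $x$, either $w\in J(v)$ or $J(w)=J(v)$. Working backwards from
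$Y$, the third fact gives $J(v)\subseteq L_{G'}$ for every
$v\in\An^X_{G'}(Y)-x$. Therefore, in any DAG $G'$,
\begin{equation}\label{eq:test}
u\to v,\quad v\in\An^X_{G'}(Y)-x,\quad J(u)\neq J(v)
\quad\Longrightarrow\quad u\in L_{G'}.
\end{equation}

\emph{Case ii: $u\in\Pi$.} In $G$, we have $u\in J(v)$ for some $v\in L_G-x$.
This vertex $v$ is a descendant of $x$ and lies in $\An^X_G(Y)$. By
Lemma~\ref{le:anchor}, its chain component contains some $a\in A$. Since $\cG$
has no partially directed cycle, $u\to v$ is directed in $\cG$, and hence so is
$u\to a$. In $G_0$, all chordless undirected paths from $x$ are directed away
from $x$. By (G2), $x$ and its descendants in $G_0$ therefore form a union of
chain components, which includes all descendants of $x$ in $G$. So $a$ is a
descendant of $x$ in $G_0$, and there $J(u)=\emptyset\neq J(a)$. By
\eqref{eq:test}, $u\in L_{G_0}$, a contradiction.

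\emph{Case iii: $u\in B$.} Since $u\in L_G-x\subseteq\An^X_G(Y)$,
Lemma~\ref{le:anchor} connects $u$ to $A$ in $U$. If $u\in A$, let $v\in A$ be a
child of $u$ in $\cG$. Otherwise, let $v$ follow $u$ on a shortest path of $U$
from $u$ to $A$. We may assume that the component of $x$ begins with $x,u$ in
$G_0$, and with $u,x$ in $G_u$. In both DAGs, $u\to v$, the vertex $v$ has a
directed path to $Y$ avoiding $x$, and $v$ is not a parent of $x$. If $v$ is
adjacent to $x$, then $J(u)=\emptyset\neq J(v)$ in $G_u$. If it is not, then
$x\in J(u)\setminus J(v)$ in $G_0$. Either way, \eqref{eq:test} gives
$u\in L^*$, a contradiction.

Each of the $1+|N|$ DAGs is obtained in linear time by maximum cardinality
search, so Theorem~\ref{th:total} gives the time bound.
\end{proof}

\begin{example}
Let $G$ have the edge $x\to y$ and the paths $x\to d_i\to y$ for
$i=1,\dots,k$, where $k\ge2$. Then $H_G=V$. However, $J(d_i)=J(y)=\{x\}$, so
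$L_G=\{x,y\}$. The estimated interventional distribution needs every mediator,
while the estimated total effect is exactly the slope in the regression of $z_y$
on $z_x$.
\end{example}

\section{Conclusion}\label{sec6}

We have shown that the MLE of an interventional distribution is preserved on
exactly the supersets of the causal hull. This holds for DAGs and CPDAGs, for
arbitrary treatments and outcomes, and for multinomial and Gaussian models. The
hull is computed in linear time. For Gaussian total effects, the total-effect
hull plays the same role.

Some questions remain. For total effects of several treatments in a CPDAG, we
have identified the minimal set but have no polynomial-time algorithm for it. We
have not determined the minimal sets for particular multinomial contrasts, for
which the causal hull is sufficient. Models with latent variables are outside
the scope of our proofs.

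\end{document}
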